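# ON THE SIZE OF THE REGION WHERE ACTIVE CONSTRAINTS CAN BE IDENTIFIED

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close to a KKT point one has to be in order to identify its active constraints. We consider families of smooth programs in $n\ge2$ variables with common bounds on derivatives and multipliers and a common error bound of order $1/p$, where $p$ is an integer. Let $\delta$ be the smallest slack of an inactive constraint. We prove that a rule using derivatives up to order $k<p$ at one point can guarantee a radius of order $\delta^\kappa$ on all such families if and only if $\kappa>p/k$. For odd $k\le p$, the lower bound persists for randomized rules which make fewer than $\binom{n+k}{k+1}$ further adaptive linear measurements of the objective, and this number is exact. In particular, the exponents attained by the technique of Facchinei, Fischer and Kanzow cannot be improved with fewer measurements than a full Hessian requires. Below this number, a rule which works for all analytic programs has a radius smaller than every power of $\delta$ on some uniformly strongly convex programs.

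**Key words.** Active constraints, degeneracy, error bounds, lower bounds, adaptive linear information.

**AMS subject classifications.** 90C30, 90C31, 90C60, 65Y20.

## 1. Introduction

We are concerned with the nonlinear program

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\ge0, \tag{$\mathcal P$}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are infinitely differentiable. Its Karush-Kuhn-Tucker (KKT) points are the zeros of

$$\Phi(x,\lambda):=\begin{pmatrix}\nabla f(x)-\nabla g(x)\lambda\\ \min\{g(x),\lambda\}\end{pmatrix}.$$

Let $(\bar x,\bar\lambda)$ be a KKT point such that $\bar x$ is an isolated stationary point. Facchinei, Fischer and Kanzow [6] showed how to recover $I_0:=\{i\mid g_i(\bar x)=0\}$ from a nearby pair $(x,\lambda)$ without strict complementarity. They compare $g_i(x)$ with a power of $\|\Phi(x,\lambda)\|$ if an error bound of known order holds, and with a logarithmic function of a residual if the data are merely analytic. The first question left open in [6, Section 5] concerns the size of the region in which identification is exact.

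We address this question for all rules at once. The natural parameter is the smallest inactive slack $\delta$, and we ask for which $\kappa$ a radius $c\delta^\kappa$ can be guaranteed. The constant $c$ has to be uniform over programs which share their derivative bounds, multiplier bounds and an error bound of order $1/p$. For $n\ge2$ and integer $p$ we obtain the following answers.

(i) The technique of [6], with a suitable power, attains every $\kappa>p$. Derivatives up to order $k$ at $x$ suffice for every $\kappa>p/k$.

(ii) No rule based on these derivatives attains $\kappa=p/k$, provided that $p>k$, or that $p=k$ is odd.

(iii) For odd $k\le p$, this remains true if the rule may also apply fewer than $\binom{n+k}{k+1}$ linear functionals to $f$, chosen adaptively and at random. This is exactly the number of partial derivatives of order $k+1$, which do permit an improvement.

(iv) Suppose that a rule uses fewer than $n(n+1)/2$ functionals besides $f(x)$ and $\nabla f(x)$, and that it is correct near every isolated solution of an analytic program. Then it guarantees no power of $\delta$, even for uniformly strongly convex programs.

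For example, with $k=1$ our results show that evaluating $f$ and $\nabla f$ at $n-1$ further points, chosen by any algorithm, does not improve the exponent.

The technique of [6] has been developed in several directions. Wright [13] uses general powers of the residual and separates weakly from strongly active constraints. Oberlin and Wright [11] dispense with multiplier estimates, and [1] does so for the logarithmic threshold. Composite problems are treated in [9] and noisy data in [4], while [5] gives finite identification times for primal-dual methods. These works provide guarantees for particular procedures. We do not know of an earlier bound on the identification radius which applies to arbitrary rules.

Our model is the adaptive linear information of [12]. The main tool is a theorem stating that a convex analytic hypersurface with no cylindrical piece cannot be distinguished from a nearby level set without determining the input completely. Related lower bounds concern smallest eigenvalues from matrix-vector products [3], tests of semidefiniteness [10], and the estimation of a norm from half as many measurements as the dimension [8]. Like [8], we condition a prior distribution on the affine sets left by the measurements. Those bounds are quantitative in the gap to be detected. Ours leaves the gap unspecified, but gives the exact number of measurements.

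Section 2 contains the definitions and proves (i). Section 3 proves the theorem on hypersurfaces. Section 4 derives (ii)–(iv), and Section 5 collects consequences and open questions.

Norms are Euclidean, and $B_\epsilon$ is the open ball of radius $\epsilon$ about the origin. A *form* is a homogeneous polynomial. The letters $c$ and $C$ denote positive constants which may change from line to line.

## 2. Measuring the Identification Region

An *instance* $\pi=(f,g,\bar x,\bar\lambda)$ consists of a program $(\mathcal P)$ and a KKT point whose primal part is an isolated stationary point. We write $\mathcal K$ for the set of KKT points with primal part $\bar x$, and put

$$\delta(\pi):=\min\big(\{1\}\cup\{g_i(\bar x)\mid i\notin I_0\}\big).$$

**DEFINITION 2.1.** Let $p\ge1$. A family of instances with common $n$ and $m$ is *$p$-uniform* if there are positive constants $\sigma,\tau,\tau_1,\tau_2,\dots$ such that, for each of its members,

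(a) $\|\bar\lambda\|\le\tau$, and the derivatives of $f$ and $g$ of order $j\ge1$ are bounded by $\tau_j$ on $\bar x+B_\sigma$,

(b) $\operatorname{dist}[(x,\lambda),\mathcal K]^p\le\tau\|\Phi(x,\lambda)\|$ on $(\bar x,\bar\lambda)+B_\sigma$.

We may take $\sigma\le1$, so a $p$-uniform family is $p'$-uniform for all $p'\ge p$. A single instance satisfies (b) with $p=1$ under the second order or quasi-regularity assumptions of [6, Sections 3.2 and 3.3]. It satisfies (b) with some $p$ if the data are analytic [6, Section 3.1].

A *measurement* is the value of a linear functional on $C^\infty(\mathbb R^n)$ at $f$ or at some $g_i$. Examples are function values and directional derivatives of any order at any point. A *rule* receives $(x,\lambda)$, makes finitely many measurements and returns an index set. Each of its decisions may depend on $(x,\lambda)$, on a random seed and on the earlier answers. We assume that this dependence is Borel measurable when the data are restricted to a finite-dimensional space. There is no limit on computation, and the rule may depend on $n$ and $p$.

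**DEFINITION 2.2.** The *radius* $R(\pi)$ of a rule is the supremum of all $\epsilon\ge0$ such that, at each point of $(\bar x,\bar\lambda)+B_\epsilon$, the rule returns $I_0$ with probability at least $2/3$. The rule *attains the exponent $\kappa$ for $p$* if every $p$-uniform family admits a constant $c>0$ with

$$R(\pi)\ge c\,\delta(\pi)^\kappa\qquad\text{for all its members }\pi.$$

Since $\delta\le1$, a rule which attains an exponent also attains all larger ones.

**DEFINITION 2.3.** A rule has *order $k$* if it measures only derivatives of order at most $k$ at $x$. It is *$d$-incomplete* if, in every run, there is a nonzero form $G$ of degree $d$ such that all functionals applied to $f$ vanish at $G(\cdot-x)$.

The forms of degree $k+1$ make up a space of dimension $\binom{n+k}{k+1}$. Hence a rule is $(k+1)$-incomplete if it makes fewer than this many measurements of $f$ besides the derivatives of order at most $k$ at $x$. A rule which measures $f$ and $\nabla f$ at $x$ and at further points $z_1,\dots,z_{n-1}$ is $2$-incomplete: take for $G$ the square of a nonzero linear form vanishing at all $z_i-x$. Incompleteness does not restrict the measurements of $g$.

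For $0<\theta<1/p$, the technique of [6] gives the rule

$$\{i\mid g_i(x)\le\|\Phi(x,\lambda)\|^\theta\}. \tag{2.1}$$

To exploit higher derivatives we use regularized Taylor models, an idea familiar from high-order minimization methods [2]. Let $f^k,g^k$ be the Taylor polynomials of order $k$ at $x$, and let $\Phi^k$ be the operator $\Phi$ formed with these data. With $v=(x,\lambda)$, put

$$r_k:=\min_{v'}\big\{\|\Phi^k(v')\|+\|v'-v\|^k\big\}.$$

Let $\hat v=(\hat x,\hat\lambda)$ be the lexicographically smallest minimizer. We obtain a rule of order $k$ by returning

$$\{i\mid g_i^k(\hat x)\le r_k^\theta\}. \tag{2.2}$$

**THEOREM 2.4.** *Let $p\ge1$, $k\ge1$ and $0<\theta<1/p$. Then rule (2.1) attains the exponent $1/\theta$ for $p$, and rule (2.2) attains the exponent $1/(k\theta)$.*

*Proof.* Fix a $p$-uniform family. All constants below depend only on this family, $k$ and $\theta$. Let $\bar v=(\bar x,\bar\lambda)$, and let $s:=\|v-\bar v\|$ be smaller than a suitable constant. Taylor's theorem gives

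$$\|\Phi^k(v')-\Phi(v')\|\le C\|v'-v\|^k\qquad\text{if }\|v'-v\|\le\sigma/2.$$

The choice $v'=\bar v$ shows that $r_k\le Cs^k$. Thus $\|\hat v-v\|\le r_k^{1/k}\le Cs$, and the choice $v'=\hat v$ gives $\|\Phi(\hat v)\|\le Cr_k$. The error bound yields $\|\hat x-\bar x\|\le Cr_k^{1/p}$. Consequently, for small $s$,

$$|g_i^k(\hat x)-g_i(\bar x)|\le Cr_k^{1/p}\le r_k^\theta\qquad\text{for all }i.$$

So (2.2) contains every active index. It contains no inactive index if $2r_k^\theta<\delta$, which holds for $s<c\delta^{1/(k\theta)}$.

For (2.1), the same conclusion follows from $\|\Phi(v)\|\le Cs$ and $|g_i(x)-g_i(\bar x)|\le C\|\Phi(v)\|^{1/p}$. □

## 3. Testing with Linear Measurements

In this section $E$ is a Euclidean space of dimension $N\ge2$, and $\Omega\subseteq E$ is open and convex. The function $\Psi:\Omega\to\mathbb R$ is concave and real analytic, its gradient does not vanish, and $M:=\{\Psi=0\}$ is nonempty. We exclude cylinders by the following condition.

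**Assumption 1.** *For every nonempty relatively open set $U\subseteq M$, the gradients $\nabla\Psi(H)$, $H\in U$, span $E$.*

A *test* applies finitely many linear functionals to an unknown $H\in E$ and returns $0$ or $1$. As before, it may be adaptive and randomized, and it is Borel measurable. It is *incomplete* if, in every run, its functionals have a common nonzero null vector. Our aim is to show that such tests cannot distinguish $M$ from a nearby level set.

A run leaves at least a line of possible inputs. If this line crosses $M$, it also crosses the nearby level sets. We therefore have to prevent the test from steering its last line into a position nearly tangent to $M$. This is done by a stronger property than transversality, which is inherited from one measurement to the next.

### 3.1. Spanning Slices

For a subspace $V$, let $\nabla_V\Psi$ be the orthogonal projection of $\nabla\Psi$ onto $V$. If $H\in M$ and $\nabla_V\Psi(H)\ne0$, then the *slice* $M\cap(H+V)$ is an analytic hypersurface of $H+V$ near $H$. We call such a pair $(H,V)$ *spanning* if, on every neighborhood of $H$ in the slice, the values of $\nabla_V\Psi$ span $V$.

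Let $\mathcal S_j$ be the set of spanning pairs with $\dim V=j$, regarded as a subset of the product of $M$ and the Grassmannian. Assumption 1 says that $\mathcal S_N=M\times\{E\}$. For a line $V$, spanning just means $\nabla_V\Psi(H)\neq0$.

**LEMMA 3.1.**

(a) *Each $\mathcal S_j$ is open.*

(b) *Let $(H,V)\in\mathcal S_j$ with $j\ge2$, and let $W$ be a hyperplane of $V$. Then $(H',W)\in\mathcal S_{j-1}$ for almost every $H'$ near $H$ in $M\cap(H+V)$.*

*Proof.* (a) Near a given pair, the implicit function theorem provides local parametrizations $\xi\mapsto P(H,V,\xi)$ of the slices, with $P(H,V,0)=H$. They are defined on a common ball, analytic in $\xi$ and continuous in all arguments. A vector orthogonal to $\nabla\Psi(P(H,V,\xi))$ for all small $\xi$ is so on the whole ball. Thus $(H,V)$ is spanning if and only if the vectors $\nabla_V\Psi(P(H,V,\xi_i))$ are independent for some $\xi_1,\dots,\xi_j$ in the ball. This is an open condition.

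(b) By (a), we may work in a part of the slice on which all pairs $(H',V)$ are spanning. Choose $0\ne G\in W$. The analytic function $\langle\nabla\Psi,G\rangle$ vanishes on no open subset of this part, and is therefore nonzero almost everywhere. For $j=2$ this proves the claim.

Let $j>2$. It suffices to argue near a point where $\langle\nabla\Psi,G\rangle\neq0$, and we may assume that this number is positive. Choose affine coordinates $(s,\xi,\zeta)\in\mathbb R\times\mathbb R^{j-2}\times\mathbb R$ on $H+V$ such that $s$ is constant along $W$ and $G$ is the direction of the $\zeta$-axis. Locally the slice is a graph $\zeta=F(s,\xi)$, with $F$ analytic near the closure of a bounded open box $J\times D$. The set $\{\Psi\ge0\}$ is convex and is locally the epigraph of $F$. Hence $F$ is convex.

Consider the matrix

$$Q(s):=\int_D\nabla^2_{\xi\xi}F(s,\xi)\,d\xi,$$

which is analytic in $s$. Since the integrand is positive semidefinite,

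$$\ker Q(s)=\{e\mid e^T\nabla_\xi F(s,\xi)\text{ does not depend on }\xi\}. \tag{3.1}$$

A vector $(0,e,b)\in W$ is tangent to the graph exactly when $e^T\nabla_\xi F=b$. By (3.1) and analyticity, all points of the graph with first coordinate $s$ therefore form spanning pairs with $W$ if $\det Q(s)\ne0$. It remains to show that $\det Q$ is not identically zero.

Suppose that it is. On some interval $J'$, the kernel of $Q(s)$ has constant positive dimension and a smooth basis. Let $e(s)$ be a member of this basis. The quadratic form of the full Hessian $\nabla^2F$ vanishes at $(0,e(s))$. Since this Hessian is positive semidefinite,

$$\nabla^2F(s,\xi)\,(0,e(s))=0. \tag{3.2}$$

In particular, $e(s)^T\partial_s\nabla_\xi F=0$. The function $e(s)^T\nabla_\xi F(s,\xi)$ does not depend on $\xi$. Differentiating it with respect to $s$, we find that $e'(s)^T\nabla_\xi F(s,\xi)$ does not depend on $\xi$ either. Thus $e'(s)\in\ker Q(s)$.

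It follows that the basis matrix $X(s)$ solves a linear differential equation $X'=XZ(s)$, so its range is constant. Hence (3.2) holds on $J'\times D$ with a fixed $e\ne0$. Then $e^T\nabla_\xi F$ equals a constant $b$ there, and $(0,e,b)$ is tangent to an open piece of $M\cap(H+V)$. This contradicts the spanning property for $V$. □

### 3.2. Uniform Estimates

Let $A$ be an affine subspace with direction $V\ne\{0\}$. On the set $\{H\in A\cap\Omega\mid\Psi(H)=\eta,\ \nabla_V\Psi(H)\ne0\}$, let $\nu_A^\eta$ be the measure with density $1/\|\nabla_V\Psi\|$ with respect to Hausdorff measure of dimension $\dim V-1$. We need two standard properties of these measures.

First, let $e\in V$ be a unit vector, $W:=V\cap e^\perp$ and $A_y:=\{H\in A\mid\langle e,H\rangle=y\}$. The tangential gradient of $\langle e,\cdot\rangle$ on the level set has norm $\|\nabla_W\Psi\|/\|\nabla_V\Psi\|$. The coarea formula [7, Theorem 3.2.22] thus gives

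$$\nu_A^\eta(S)=\int_{\mathbb R}\nu_{A_y}^\eta(S)\,dy\qquad\text{for every Borel set }S\subseteq\{\nabla_W\Psi\ne0\}. \tag{3.3}$$

Second, let $\chi$ be continuous with compact support in $\{\nabla_V\Psi\ne0\}$. By the implicit function theorem and a partition of unity,

$$(A',\eta)\mapsto\int\chi\,d\nu_{A'}^\eta\quad\text{is continuous for }A'\text{ near }A. \tag{3.4}$$

The next lemma makes Lemma 3.1 uniform over all possible measurements.

**LEMMA 3.2.** *Let $j\ge2$, let $\mathcal C\subseteq\mathcal S_j$ be compact, and let $\beta>0$. There is a compact set $\mathcal C'\subseteq\mathcal S_{j-1}$ such that*

$$\nu_A^0\{H\mid(H,V)\in\mathcal C,\ (H,W)\notin\mathcal C'\}\le\beta$$

*for every $j$-dimensional affine subspace $A$, with direction $V$, and every hyperplane $W$ of $V$.*

*Proof.* Only pairs $(A,W)$ with $A=H+V$ for some $(H,V)\in\mathcal C$ matter, and these form a compact set. By Lemma 3.1(a), $\mathcal S_{j-1}$ is the union of increasing open sets $U_i$ with compact closures in $\mathcal S_{j-1}$. The sets

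$$D_i(A,W):=\{H\in A\mid(H,V)\in\mathcal C,\ (H,W)\notin U_i\}$$

are compact and have finite measures $h_i(A,W):=\nu^0_A(D_i(A,W))$. By Lemma 3.1(b), $h_i$ decreases to zero pointwise.

Each $h_i$ is upper semicontinuous. To see this, take $\chi\ge0$ as in (3.4), equal to $1$ near $D_i(A,W)$ and with integral arbitrarily close to $h_i(A,W)$. Since $\mathcal C$ is compact and $U_i$ is open, we have $\chi=1$ on $D_i(A',W')$ for all $(A',W')$ near $(A,W)$. Now (3.4) applies.

The increasing open sets $\{h_i<\beta\}$ therefore cover a compact set, and so one of them covers it. We take for $\mathcal C'$ the closure of the corresponding $U_i$. □

We can now prove the main result of this section. It is essential that $\eta$ does not depend on the test.

**THEOREM 3.3.** *Let Assumption 1 hold, and let $\gamma>0$. There are $\eta>0$ and probability measures $\mu_0$ on $M$ and $\mu_\eta$ on $\{\Psi=\eta\}$ such that every incomplete test $T$ satisfies*

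$$\Pr_{H\sim\mu_\eta}[T=1]\ \ge\ \Pr_{H\sim\mu_0}[T=1]-\gamma.$$

*Proof.* Choose a continuous $\chi\ge0$ with compact support in $\Omega\cap B_L$, for some $L\ge1$, such that $Z(\eta):=\int\chi\,d\nu_E^\eta$ satisfies $Z(0)=1$. By (3.4), $Z$ is continuous. For small $\eta\ge0$ put $\mu_\eta:=\chi\nu_E^\eta/Z(\eta)$. Starting from $\mathcal C_N:=(M\cap\operatorname{supp}\chi)\times\{E\}$, construct $\mathcal C_{N-1},\dots,\mathcal C_1$ successively by Lemma 3.2, with

$$\beta:=\frac{\gamma}{2N(2L)^N\max\chi}.$$

By averaging over the seed, it suffices to treat deterministic tests. We omit measurements which depend linearly on earlier ones, orthonormalize the others, and add measurements if necessary. The test then makes exactly $N-1$ measurements $y_i=\langle e_i,H\rangle$, where the $e_i$ are orthonormal and $e_i$ depends only on $y_1,\dots,y_{i-1}$. Let $A_i(y)$ be the affine space of inputs consistent with the first $i$ answers, and let $V_i(H)$ be its direction in the run on $H$. Put

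$$\Gamma:=\{H\in M\mid(H,V_i(H))\in\mathcal C_{N-i}\text{ for }i=0,\dots,N-1\}.$$

We first show that $\Gamma$ carries most of the mass. For $0\le i\le N-2$, let $S_i$ be the set of $H$ for which this membership holds at the indices $0,\dots,i$ and fails at $i+1$. On $S_i$ the projections of $\nabla\Psi$ onto $V_0,\dots,V_i$ are nonzero. Applying (3.3) $i$ times, we get

$$\nu_E^0(S_i)=\int\cdots\int\nu^0_{A_i(y)}(S_i)\,dy_i\cdots dy_1.$$

Both $V_i$ and $V_{i+1}$ are constant on $A_i(y)$. By Lemma 3.2 the integrand is at most $\beta$, and it vanishes outside $[-L,L]^i$. Summing over $i$ gives

$$\mu_0(M\setminus\Gamma)\le\gamma/2. \tag{3.5}$$

We next compare the two levels along a line. For $(H,V)\in\mathcal C_1$, let $e$ be the unit vector of $V$ with $\langle\nabla\Psi(H),e\rangle>0$. By compactness, there are $\alpha,s_0>0$, independent of the pair, such that the segment $H+[0,s_0]e$ lies in $\Omega$ and $\langle\nabla\Psi,e\rangle\ge\alpha$ on it. If $0<\eta<\alpha s_0$, the segment contains a point $H'$ with $\Psi(H')=\eta$ and $\|H'-H\|\le\eta/\alpha$. The values of $\chi/\|\nabla_V\Psi\|$ at $H$ and $H'$ differ by at most $\omega(\eta)$, where $\omega(\eta)\to0$ as $\eta\to0$ and $\omega$ is independent of the pair.

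A concave function on a line has at most two zeros with nonzero slope. If there are two, their slopes have opposite signs, and the corresponding points $H'$ are distinct. Every final line $A=A_{N-1}(y)$ therefore satisfies

$$\int\chi\,d\nu_A^\eta\ \ge\ \int_\Gamma\chi\,d\nu_A^0-2\omega(\eta).$$

We integrate this over those $y\in[-L,L]^{N-1}$ for which the test returns $1$. We apply (3.3) repeatedly, on the left side to the set where $\nabla_{V_{N-1}(H)}\Psi(H)\ne0$. Together with (3.5), this gives

$$Z(\eta)\Pr_{\mu_\eta}[T=1]\ \ge\ \Pr_{\mu_0}[T=1]-\gamma/2-2(2L)^{N-1}\omega(\eta).$$

Neither $Z$ nor $\omega$ depends on the test, so the assertion holds for all sufficiently small $\eta$. □

## 4. Bounding the Identification Region

We now encode the test of Section 3 in a program with one bound constraint. The objective has a valley through the given point. If the valley is flat, the solution lies on the boundary. Otherwise it lies in the interior, very close to the given point.

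Let $n\ge2$ and write $z=(t,y)\in\mathbb R\times\mathbb R^{n-1}$. For an even $d\ge2$, let $E$ be the space of forms of degree $d$, with any inner product. The form $H_0(z):=\|z\|^d-t^d$ satisfies $\nabla_{yy}^2H_0(z)\succeq d\|z\|^{d-2}I$. By homogeneity, there is a bounded open ball $\Omega$ about $H_0$ such that

$$\nabla^2_{yy}H(z)\succeq\|z\|^{d-2}I\qquad\text{for all }H\in\Omega,\ z\in\mathbb R^n. \tag{4.1}$$

For $H\in\Omega$, the function $H(1,\cdot)$ is strongly convex. Let $u(H)$ be its minimizer, which is bounded on $\Omega$, and put

$$\Psi(H):=H(1,u(H)).$$

**LEMMA 4.1.** *The function $\Psi$ satisfies all hypotheses of Theorem 3.3.*

*Proof.* It is concave as a minimum of linear functions of $H$, and analytic by the implicit function theorem. We have $\Psi(H_0)=0$. The derivative of $\Psi$ at $H$ in the direction $G$ is $G(1,u(H))$, which equals $1$ for $G=t^d$.

If $H\in M$ and $b$ is small, the form $H(t,y-tb)$ also lies in $M$, and its minimizer is $u(H)+b$. So if $G$ is orthogonal to $\nabla\Psi$ on an open subset of $M$, then $G(1,\cdot)$ vanishes on an open set. Hence $G=0$. □

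For $H\in\Omega$, $0<a\le1/4$ and a polynomial $w$, consider the program

$$\min\ H(t,y)+w(t)\quad\text{s.t.}\quad t+a\ge0. \tag{4.2}$$

The next lemma reduces its analysis to that of

$$\varphi(t):=d\,\Psi(H)\,t^{d-1}+w'(t).$$

**LEMMA 4.2.** *Let $\bar t\in[-a,0]$ be such that $\varphi<0$ on $[-a,\bar t)$ and $\varphi>0$ on $(\bar t,\infty)$. Suppose that, for some $q\ge d-1$ and $c_0>0$,*

$$|\min\{t+a,\varphi(t)\}|\ge c_0|t-\bar t|^q\qquad\text{for }|t|\le1. \tag{4.3}$$

*Then the only KKT point of (4.2) is $\bar z=\bar t\,(1,u(H))$, $\bar\lambda=\varphi(\bar t)$, and $\bar z$ is the global minimizer. Moreover,*

$$\|(z,\lambda)-(\bar z,\bar\lambda)\|^q\le\tau\|\Phi(z,\lambda)\|\qquad\text{on }(\bar z,\bar\lambda)+B_{1/2},$$

*where $\tau$ depends only on $\Omega$, $q$, $c_0$ and a bound for $|w''|$ on $[-1,1]$.*

*Proof.* Write $u=u(H)$ and $e=y-tu$. Homogeneity and Euler's identity give

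$$\nabla_yH(t,tu)=0,\qquad\partial_tH(t,tu)=d\,\Psi(H)t^{d-1}.$$

Thus the minimum of the objective over $y$ is $\Psi(H)t^d+w(t)$, whose derivative is $\varphi$. This shows that $\bar z$ is the global minimizer.

Put $J:=\int_0^1\|(t,tu+se)\|^{d-2}ds$. We integrate the second derivatives of $H$ along the segment from $(t,tu)$ to $(t,y)$. By (4.1) and the bound $\|\nabla^2H(z)\|\le C\|z\|^{d-2}$,

$$\|\nabla_yH(t,y)\|\ge J\|e\|,\qquad|\partial_tH(t,y)-d\,\Psi(H)t^{d-1}|\le CJ\|e\|.$$

Furthermore, $\|tu+se\|\ge\|e\|/4$ on a subset of $[0,1]$ of measure at least $1/2$, so $J\ge c\|e\|^{d-2}$. The components of $\Phi$ are $\partial_tH+w'-\lambda$, $\nabla_yH$ and $\min\{t+a,\lambda\}$. Hence, at every $(z,\lambda)$,

$$\|e\|^{d-1}+|\lambda-\varphi(t)|+|\min\{t+a,\varphi(t)\}|\le C\|\Phi(z,\lambda)\|. \tag{4.4}$$

The sign conditions imply that $\bar t$ is the only zero of $\min\{t+a,\varphi(t)\}$. So the KKT point is unique.

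On the stated ball, $|t|\le1$ and $\|\Phi\|\le C$. By (4.3) and (4.4), each of $|t-\bar t|$, $\|e\|$ and $|\lambda-\varphi(t)|$ is at most $C\|\Phi\|^{1/q}$. Since $u$ is bounded and $\varphi$ is Lipschitz continuous on $[-1,1]$, the error bound follows. □

### 4.1. The Odd Order Case

Let $k$ be odd, let $p\ge k$ be an integer, and take $d=k+1$. We fix $\eta,\mu_0,\mu_\eta$ from Theorem 3.3 with $\gamma=1/4$. For $0<\varepsilon\le2^{-k}\eta$ and $0<a\le1/4$, let $\pi(H,a,\varepsilon)$ be program (4.2) with

$$w(t)=\frac{\varepsilon}{p+1}(t+a)^{p+1}.$$

**LEMMA 4.3.**

(a) *For fixed $\varepsilon$, the programs $\pi(H,a,\varepsilon)$ with $\Psi(H)=0$ form a $p$-uniform family. Their constraint is active, $\bar\lambda=0$, and $\|\bar z\|\le Ca$.*

(b) *The programs $\pi(H,a,\varepsilon)$ with $\Psi(H)=\eta$, for all $a$ and $\varepsilon$ together, form a $k$-uniform family. Their constraint is inactive, $\bar\lambda=0$, and*

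$$a/2\le\delta\le a,\qquad\|\bar z\|\le C\varepsilon^{1/k}a^{p/k}.$$

*Proof.* Condition (a) of Definition 2.1 is clear in both cases, so it suffices to apply Lemma 4.2.

(a) Here $\varphi(t)=\varepsilon(t+a)^p$ and $\bar t=-a$. For $t<-a$, the left side of (4.3) is at least $|t+a|$. For $t\ge-a$ it equals $\min\{t+a,\varepsilon(t+a)^p\}$. Thus (4.3) holds with $q=p$ and with $c_0$ independent of $a$ and $H$.

(b) Here $\varphi(t)=d\eta t^k+\varepsilon(t+a)^p$. Both terms increase on $[-a,\infty)$, and $\varphi(0)>0$. For $-1\le t\le-a$ we have $|t+a|^p\le|t|^k$, and hence $\varphi(t)\le-\eta|t|^k$. So $\varphi$ has a unique zero $\bar t$ in $[-a,\infty)$. It is negative, and

$$|\bar t|\le(\varepsilon/\eta)^{1/k}a^{p/k}\le a/2.$$

For $t\ge-a$ we get $|\varphi(t)|\ge\eta|t^k-\bar t^k|\ge2^{1-k}\eta|t-\bar t|^k$. For $-1\le t\le-a$ we get $|\varphi(t)|\ge\eta|t-\bar t|^k$. Finally, $\min\{t+a,\varphi(t)\}\le\varphi(t)<0$ for $-1\le t<\bar t$, while $t+a\ge t-\bar t$ for $t\ge\bar t$. Thus (4.3) holds with $q=k$ and with $c_0$ depending only on $k$ and $\eta$. □

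**THEOREM 4.4.** *Let $n\ge2$, let $k$ be odd, and let $p\ge k$ be an integer. Then no $(k+1)$-incomplete rule attains the exponent $p/k$ for $p$.*

*Proof.* Suppose that such a rule exists, and fix $\varepsilon$. In the family of Lemma 4.3(a) we have $\delta=1$, so the radius of the rule is bounded away from zero on it. Hence we can choose $a$ so small that, at the point $(x,\lambda)=(0,0)$, the rule declares the constraint of $\pi(H,a,\varepsilon)$ active with probability at least $2/3$ for every $H\in M$.

With $a$ and $\varepsilon$ fixed, both $g$ and $w$ are known. A measurement of $f=H+w$ is then a linear measurement of $H$ plus a known number. Running the rule at $(0,0)$, and returning $1$ when it declares the constraint active, is therefore an incomplete test on $E$.

By Theorem 3.3, there is an $H$ with $\Psi(H)=\eta$ for which the constraint is declared active with probability at least $2/3-1/4>1/3$. For this instance the answer is wrong, and Lemma 4.3(b) gives

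$$R\le\|\bar z\|\le C\varepsilon^{1/k}\delta^{p/k},$$

with $C$ independent of $\varepsilon$. Letting $\varepsilon\to0$, we see that $\inf R/\delta^{p/k}=0$ on the family of Lemma 4.3(b). Since this family is $p$-uniform, we have a contradiction. □

**REMARK 1.** The programs in this proof have a polynomial objective, one bound constraint and a unique KKT point, which is the global minimizer. For $k=1$ they are convex on the feasible set.

### 4.2. The Even Order Case

For rules of even order, two explicit programs suffice.

**THEOREM 4.5.** *Let $n\ge2$, let $k\ge2$ be even, and let $p>k$ be an integer. Then no rule of order $k$ attains the exponent $p/k$ for $p$.*

*Proof.* We use (4.2) with $d=2$ and $H=H_0=\|y\|^2$, so that $\varphi=w'$. For $0<\varepsilon\le1/2$, put $b:=\varepsilon a^{p/k}\le a/2$ and

$$\varphi_1(t):=b(t+b)^{k-1}+(t+b)^{k+1},\qquad\varphi_0(t):=\varphi_1(t)+4t^k.$$

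Let $\pi_i$ be the program with $w'=\varphi_i$ and $w(0)=0$. The data of $\pi_0$ and $\pi_1$ agree up to order $k$ at the origin.

Lemma 4.2 applies to $\pi_1$ with $\bar t=-b$, $q=k+1$ and $c_0$ independent of $a$ and $\varepsilon$. So all programs $\pi_1$ form one $p$-uniform family. They have $\delta\ge a/2$, and their KKT point is at distance $b$ from $(0,0)$.

Now consider $\pi_0$. If $-a\le t\le-b/2$, then $|t+b|\le|t|$ and $b\le2|t|$, so $\varphi_1(t)\ge-3t^k$. If $t\ge-b/2$, then $\varphi_1(t)\ge(b/2)^k$. Hence $\varphi_0(t)\ge\max\{t^k,(b/2)^k\}$ for all $t\ge-a$, and

$$\varphi_0(t)\ge(\varepsilon/2)^k\,2^{-p}(t+a)^p\qquad\text{for }-a\le t\le1.$$

Thus Lemma 4.2 applies with $\bar t=-a$ and $q=p$. For fixed $\varepsilon$, the programs $\pi_0$ form a $p$-uniform family. Their constraint is active, and their KKT point lies within $Ca$ of $(0,0)$.

For small $a$, a rule attaining the exponent $p/k$ must therefore declare the constraint of $\pi_0$ active at $(0,0)$ with probability at least $2/3$. If it has order $k$, it does the same for $\pi_1$. Then $R(\pi_1)\le b\le\varepsilon(2\delta)^{p/k}$, and $\varepsilon\to0$ gives a contradiction. □

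### 4.3. The Analytic Case

The preceding proofs use that the radius is uniform on a family of degenerate programs. For $k=1$ we can drop this requirement. We only ask that the rule be correct in some neighborhood of each solution, as is the logarithmic rule of [6, Theorem 3.2] for analytic data.

**THEOREM 4.6.** *Let $n\ge2$. Suppose that a $2$-incomplete rule has positive radius for every program with a convex polynomial objective, one bound constraint and a unique KKT point. Then there is a $1$-uniform family of such programs, with a common modulus of strong convexity, on which*

$$\inf_\pi\ R(\pi)/\delta(\pi)^\kappa=0\qquad\text{for every }\kappa>0.$$

*Proof.* Take $d=2$ and $\eta,\mu_0$ as in Subsection 4.1. For odd $p$ with $1/p!\le\eta/2$, and for $x=(a,\xi)$ with $0<a\le1/4$, consider

$$\min\ H(z-x)+\frac{t^{p+1}}{(p+1)!}\quad\text{s.t.}\quad t\ge0. \tag{4.5}$$

This is the translate by $x$ of $\pi(H,a,1/p!)$.

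Let $\mathcal F$ consist of all programs (4.5) with $\Psi(H)=\eta$. All derivatives of $t^{p+1}/(p+1)!$ are bounded by $\exp(2)$ on $[-2,2]$, and the constant $c_0$ in the proof of Lemma 4.3(b) does not depend on $p$. Hence $\mathcal F$ is $1$-uniform. Its objectives are uniformly strongly convex, because $H(t,y)\ge\eta t^2+\frac12\|y-tu(H)\|^2$.

Now fix $p$ and let $H\in M$. Then $H$ is positive semidefinite with null vector $(1,u(H))$, so

$$H(z-x)=H(z-(0,b)),\qquad b:=\xi-a\,u(H).$$

Thus (4.5) depends only on $(H,b)$. It is convex, and its unique KKT point is $((0,b),0)$. Let $s_a(H,b)$ be the probability that the rule declares its constraint active at $x=(a,b+a\,u(H))$, $\lambda=0$. For each fixed $(H,b)$, the hypothesis gives $s_a(H,b)\ge2/3$ for all small $a$. By Fatou's lemma,

$$\liminf_{a\to0}\int\!\!\int_{[0,1]^{n-1}}s_a(H,b)\,db\,d\mu_0(H)\ge2/3.$$

Shifting the cube by $-a\,u(H)$ changes the integral by $O(a)$. For every small $a$ there is therefore a $\xi$ such that

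$$\int s_a(H,\xi-a\,u(H))\,d\mu_0(H)\ge5/8.$$

With $x=(a,\xi)$ fixed, running the rule on (4.5) at $(x,0)$ is an incomplete test of $H$. Theorem 3.3 yields a member of $\mathcal F$ whose constraint is declared active with probability at least $3/8>1/3$. By Lemma 4.3(b), this member has $R\le Ca^p$ and $\delta\ge a/2$. It remains to choose $p>\kappa$ and to let $a\to0$. □

**REMARK 2.** Theorem 4.6 is sharp. Let $h$ be any increasing homeomorphism of $[0,\infty)$ such that $h(\delta)=o(\delta^\kappa)$ as $\delta\to0$, for every $\kappa$. Then $h^{-1}(r)/r^{1/p}\to\infty$ as $r\to0$, for every $p$. By the proof of Theorem 2.4, the threshold $\frac12h^{-1}(\|\Phi\|)$ in (2.1) gives $R\ge c\,h(\delta)$ on every $p$-uniform family, whatever $p$ is.

## 5. Final Remarks

Table 5.1 summarizes Theorems 2.4, 4.4 and 4.5 for $n\ge2$. It lists the infimum of the attainable exponents. Entries without an inequality sign are exact, and the infimum is then not attained.

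Table 5.1: Best exponents

| Information about $f$ | $p=1$ | $p=2$ | integer $p\ge3$ |
|---|---|---|---|
| order 1 | $1$ | $2$ | $p$ |
| order 1, and $f,\nabla f$ at $n-1$ further points | $1$ | $2$ | $p$ |
| order 1, and $\binom{n+1}{2}-1$ further measurements | $1$ | $2$ | $p$ |
| order 2 | $\le1/2$ | $\le1$ | $p/2$ |
| order 3, and up to $\binom{n+3}{4}-1$ further measurements | $\le1/3$ | $\le2/3$ | $p/3$ |

In the first three rows, the rule (2.1) already attains every exponent which can be attained.

Two limitations should be kept in mind. The constant $\eta$ comes from a compactness argument, so the lower bounds for incomplete rules are asymptotic statements for fixed $n$. Moreover, rule (2.2) requires a global minimization. It shows what the information permits, and we make no claim about its computational cost.

We leave the following questions open:

(a) For even $k$, how many further measurements are needed to improve on $p/k$?

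(b) What are the best exponents for noninteger $p$? For odd $k\le p$, our results place the infimum between $\lfloor p\rfloor/k$ and $p/k$.

(c) How does the largest admissible $\eta$ in Theorem 3.3 depend on $n$ and $d$ for the forms of Section 4?
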